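# Local Selection of Flat Minimizers by the Gradient Method with a Nonmonotone Goldstein-Type Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Goldstein-type line search of Qu, Ding and Wang has the nonmonotone reference value in both of its inequalities. We ask which minimizer the gradient method finds with this rule when the minimizers form a Morse–Bott manifold. Suppose that the largest Hessian eigenvalue $\lambda$ is simple and satisfies a Polyak–Łojasiewicz inequality on a compact sublevel set of the manifold. Let the method start near the interior of this set and never step across values above the recent maximum. We treat infinite runs in codimension one with weight $\eta<1$, and any codimension when $c_2\le 1/4$ and the initial error has a fixed share in the top eigendirection. With large memory $N$, every admissible choice of steps then gives a limit at which $\lambda$ is within $O(1/N)$ of its minimum, and this order is attained. With memory $\lfloor\theta k\rfloor$, the error tends to zero if $\theta\ge 4c_2/(\eta+4c_2)$, and this threshold is sharp when $c_2\le1/4$. For convergent runs with such memory, we also prove a stationarity condition that needs no eigenvalue gap.

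**Keywords:** unconstrained optimization; nonmonotone line search; Goldstein rule; flat minimizers; convergence

## 1. Introduction

We study line search methods for

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is smooth and its minimizers need not be isolated. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

In 1965, Goldstein [1] proposed to keep the new function value between two lines through $f_k$. In 1986, Grippo et al. [2] relaxed the sufficient decrease test by using $f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j}$, and Sun et al. [3] later studied the global convergence of a Goldstein rule based on this maximum. In their filter trust region method, Qu et al. [4] search along a direction $d_k$ until

$$R_k+c_2\alpha_kg_k^Td_k\le f(x_k+\alpha_kd_k)\le R_k+c_1\alpha_kg_k^Td_k, \tag{2}$$

with the reference value of Ahookhosh et al. [5],

$$R_k=\eta f_{l(k)}+(1-\eta)f_k. \tag{3}$$

The upper inequality in (2) permits long steps. The lower one enforces them, because it rejects a short step whose value lies far below $R_k$. This excludes superlinear convergence if the rule is used at every iteration (Remark 3). It is natural to ask what is gained in return. We show that the lower inequality can decide *which* minimizer is found: it drives the gradient method to minimizers where the largest Hessian eigenvalue, called the sharpness, is smallest.

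Such a drift is known for several prescribed step sizes. In 2022, Arora et al. [6] proved that a slightly perturbed normalized gradient method follows a sharpness-reducing flow as its step length tends to zero, and Damian et al. [7] analyzed a related effect for constant steps. MacDonald et al. [8] proved convergence to the flattest point for a class of codimension-one problems, using a step size tuned to the optimal sharpness; see also [9]. Josz [10] used normalized, slowly diminishing steps when a suitable Lyapunov function exists. Closest to our work, Caporali et al. [11] obtained flat minima on Morse–Bott manifolds with a simple top eigenvalue from critically damped Polyak steps. For line searches, Galli et al. [12] showed that equality searches operate at the edge of stability.

From these works we take the splitting into a normal oscillation and a tangential drift, and the principle that the drift must not be summable. The difference is that (2) is only an acceptance test, which involves neither the optimal value nor the optimal sharpness. Our guarantees hold for all accepted steps, even adversarial ones, without perturbations. To our knowledge, this is the first selection theorem of this kind, and the sharp dependence on the memory is also new. Theorem 3 further allows a multiple top eigenvalue.

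Section 2 states the algorithm and the assumptions. Section 3 proves the selection theorems, Section 4 gives worst-case examples, and Section 5 concludes.

## 2. The Algorithm

We isolate the line search of [4], with a constant weight, and apply it at every iteration with $d_k=-g_k$. Nothing is claimed about the full quasi-Newton filter method.

**Algorithm 1.** Gradient method with the nonmonotone Goldstein-type line search.

**Step 0.** Choose $x_0$, $0<c_1\le c_2<1$, $\eta\in(0,1]$, and one of the memory rules

(M1) $m(k)=\min\{k,N\}$;  (M2) $m(k)=\lfloor\theta k\rfloor$ with $0<\theta<1$.

Set $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose any $\alpha_k>0$ that satisfies (2) with $d_k=-g_k$ and

$$f(x_k-\alpha g_k)\le f_{l(k)}\quad\text{for }0\le\alpha\le\alpha_k. \tag{4}$$

**Step 3.** Put $s_k=-\alpha_kg_k$ and $x_{k+1}=x_k+s_k$, increase $k$, and return to Step 1.

Condition (4) prevents a jump to another valley. Put $E_k=f_{l(k)}$ and $a_k=\alpha_k\|g_k\|^2$. Then $E_k$ is nonincreasing, and (2) reads

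$$f_{k+1}=R_k-\gamma_ka_k\quad\text{for some }\gamma_k\in[c_1,c_2]. \tag{5}$$

**Remark 1.** Let $f$ be bounded below and $\gamma\in[c_1,c_2]$. The function $f(x_k-\alpha g_k)-R_k+\gamma\alpha\|g_k\|^2$ is negative for small $\alpha>0$ and positive for large $\alpha$. Its first positive zero is admissible in Step 2. We call it the $\gamma$-step.

**Assumption 1 (Morse–Bott).** *The function $f$ is $C^4$ and bounded below. The set $\mathcal M$ is an embedded $C^3$ manifold of local minimizers, $f=0$ on $\mathcal M$, and $\ker\nabla^2f(y)=T_y\mathcal M$ for $y\in\mathcal M$.*

The value $0$ is a normalization, which the algorithm does not use. Near $\mathcal M$, the nearest-point projection $\pi$ is $C^2$. We write

$$y_k=\pi(x_k),\quad z_k=x_k-y_k,\quad u_k=\frac{z_k}{\|z_k\|},\quad H_k=\nabla^2f(y_k),\quad \tau_k=\tfrac12\alpha_k\|z_k\|^2.$$

Let $P_k$ be the orthogonal projection onto $T_{y_k}\mathcal M$. Let $\lambda(y)$ be the largest eigenvalue of $\nabla^2f(y)$, and let $\nabla\lambda$ denote its gradient along $\mathcal M$.

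**Assumption 2.** *The set $K=\{y\in\mathcal M:\lambda(y)\le\bar\lambda\}$ is compact and $\lambda$ is simple on $K$. With $\lambda_*=\min_K\lambda$, there is $\nu>0$ such that $\|\nabla\lambda\|^2\ge\nu(\lambda-\lambda_*)$ on $K$.*

If $y_k\in K$ and $v_k$ is a unit top eigenvector of $H_k$, then $\nabla\lambda(y_k)=P_k\nabla^3f(y_k)[v_k,v_k]$. Let $\zeta_k$ be the tangent of the angle between $z_k$ and the line through $v_k$.

**Assumption 3.** *Numbers $\delta>0$ and $Z\ge1$ are fixed, $\lambda(y_0)\le\bar\lambda-\delta$, and $\|z_0\|>0$ is sufficiently small. In addition, one of the following holds:*

*(A) $\mathcal M$ has codimension one, $\eta<1$, and the run does not stop;*

*(B) $c_2\le1/4$ and $\zeta_0\le Z$.*

The bound on $\|z_0\|$ and the positive constants $c,C$ below may depend on $f,K,\delta,Z,c_1,c_2,\eta,\theta$. They do not depend on $N$, $k$, $x_0$ or the chosen steps. We write $A\asymp B$ for $cB\le A\le CB$.

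**Remark 2.** After shrinking $\mathcal M$, Assumption 2 holds around every nondegenerate local minimizer of $\lambda$ at which $\lambda$ is simple. The experiments in [4] use $(c_1,c_2)=(1/4,3/4)$. Case (A) allows these values. Case (B) covers the search that always returns the $1/4$-step.

## 3. Convergence Analysis

Lemmas 1–4 use only Assumption 1, and $K$ may be any compact subset of $\mathcal M$. Fix a small $\bar r>0$ and then a small $\varepsilon>0$. Call the index $k$ *local* if $y_k\in K$, $0<\|z_k\|\le\bar r$ and $E_k\le\varepsilon$. Near $K$, Taylor's theorem gives $g_k=H_kz_k+O(\|z_k\|^2)$ and $f_k\asymp\|z_k\|^2\asymp\|g_k\|^2$.

Define $\omega_k$ by $f_{k+1}=f_k-a_k(1-\omega_k/2)$, and put $D_k=E_k-f_k\ge0$. Then (5) gives

$$\eta D_k=a_k(\omega_k/2-1+\gamma_k),\qquad\text{so that}\qquad\omega_k\ge2(1-c_2). \tag{6}$$

**Lemma 1.** *If $k$ is local, then $\|s_k\|\le C\sqrt{E_k}$, $cf_k\le\tau_k\le CE_k$, and*

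$$y_{k+1}-y_k=-\tau_k\left(P_k\nabla^3f(y_k)[u_k,u_k]+O(\sqrt{E_k})\right), \tag{7}$$

$$\eta E_k\le(1+c_2)f_{k+1}+(\eta+3c_2-1)f_k+CE_k^{3/2}. \tag{8}$$

*In particular, $\max\{f_k,f_{k+1}\}\ge cE_k$.*

**Proof.** Let $p=g_k/\|g_k\|$. This vector is almost normal to $\mathcal M$, so $\rho_k:=p^TH_kp\ge c$. Hence $f(x_k-tp)\ge ct^2-\|g_k\|t$ on an interval $[0,t_1]$ of fixed length. At $t=t_1$ the right side exceeds $E_k$. By (4), $\|s_k\|<t_1$, and then $f_{k+1}\le E_k$ gives $\|s_k\|\le C\sqrt{E_k}$. Taylor's theorem now yields

$$\omega_k=\alpha_k\rho_k\big(1+O(\sqrt{E_k})\big),\qquad \frac{g_{k+1}^Tg_k}{\|g_k\|^2}=1-\omega_k\big(1+O(\sqrt{E_k})\big). \tag{9}$$

Thus $\alpha_k\ge c$ by (6). Also $a_k\le E_k/c_1$, because $f_{k+1}\ge0$. Since $\tau_k\asymp a_k$, the bounds on $\tau_k$ follow.

As $P_kH_k=0$, we have $P_ks_k=-\tau_k(P_k\nabla^3f(y_k)[u_k,u_k]+O(\|z_k\|))$. The point $x_{k+1}-P_ks_k$ differs from $y_k$ by a small normal vector, so its projection is $y_k$. On the segment from this point to $x_{k+1}$ we have $D\pi=P_k+O(\sqrt{E_k})$. This proves (7).

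Finally, put $w=z_k+s_k$. Since $H_k$ is positive semidefinite,

$$-z_k^TH_ks_k=z_k^TH_kz_k-z_k^TH_kw\le\tfrac32z_k^TH_kz_k+\tfrac12w^TH_kw.$$

Hence $a_k=-g_k^Ts_k\le3f_k+f_{k+1}+CE_k^{3/2}$. Inserting this into the lower inequality of (2) gives (8). □

**Remark 3.** Suppose that (2) is used at every iteration, with arbitrary descent directions and (M1) with $N\ge1$. Let an infinite run converge to a minimizer with positive definite Hessian. Then $\|s_k\|=O(\sqrt{E_k})$ holds automatically, so the proof of (8) applies. Thus $E_{k+N}\ge\max\{f_k,f_{k+1}\}\ge cE_k$ for large $k$, and the convergence is not superlinear.

**Lemma 2.** *Let $k$ be local.*

*(i) If $c_2\le1/4$, then $f_{k+1}\ge cE_k$. If, moreover, $k=0$ or $k-1$ is local, then*

$$f_k\asymp\tau_k\asymp E_k\asymp E_{k+1},\qquad\alpha_k\le C. \tag{10}$$

*(ii) If $\eta<1$ or (10) holds, then $f_{k+1}\le\chi E_k$ for a constant $\chi\in(0,1)$.*

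*(iii) Let (10) hold at $k,\dots,k+T$, where $T\ge2$, and let $T\le N$ under (M1). Then $E_{k+T}\ge T^{-C_0}E_k$, with $C_0$ independent of $T$.*

**Proof.** (i) By (6), $\omega_k\ge3/2$, so (9) gives $\|g_{k+1}\|\ge\|g_k\|/3$. Thus $f_{k+1}\ge cf_k$, and Lemma 1 gives $f_{k+1}\ge cE_k$. This inequality at $k-1$, or $f_0=E_0$, gives $f_k\asymp E_k$. The rest follows from Lemma 1.

(ii) We have $f_{k+1}\le E_k-(1-\eta)D_k-c_1a_k$, with $a_k\ge cf_k$ and $D_k+f_k=E_k$.

(iii) Under (M1), $E_{k+T}\ge f_k\ge cE_k$. Under (M2), $E_i\ge cE_j$ whenever $j\le i\le\max\{j+1,j/(1-\theta)\}$, because either $i=j+1$ or the window of $i$ contains $j$. One reaches $k+T$ from $k$ in $O(\log T)$ such moves. □

We now define

$$\sigma=\frac{\eta}{\eta+4c_2},\qquad\theta_*=1-\sigma=\frac{4c_2}{\eta+4c_2}.$$

**Lemma 3.** *Under (M2) with $\theta\ge\theta_*$, if all large indices are local, then $\sum\tau_k=\infty$.*

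**Proof.** Suppose that the sum is finite. Lemma 1 gives $\tau_k+\tau_{k+1}\ge cE_k$, so $\sum E_k<\infty$. By monotonicity, $E_k\le1/k$ for large $k$. The function $I(t)=\int_t^\infty E_{\lfloor s\rfloor}ds$ is positive and decreases to zero.

The window of the index $\lfloor j/\sigma\rfloor$ contains $j$. Therefore

$$\sum_{j\ge p}f_j\le\sum_{j\ge p}E_{\lfloor j/\sigma\rfloor}\le\sigma I\big((p-1)/\sigma\big).$$

Summing (8) over $k\ge p$, for large $p$, gives

$$\eta(1-Cp^{-1/2})I(p)\le(\eta+4c_2)\sum_{j\ge p}f_j\le\eta I\big((p-1)/\sigma\big).$$

For large $p_0$, the sequence $p_{i+1}=\lfloor(p_i-1)/\sigma\rfloor$ grows geometrically. Hence $I(p_i)\ge I(p_0)\prod_{j\ge0}(1-Cp_j^{-1/2})>0$ for all $i$, a contradiction. □

The next lemma shows that all accepted steps together act like a power iteration, although a single step may amplify the lower eigendirections. Following the spectral weights of the gradient is an idea of Akaike [13].

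**Lemma 4.** *Let $c_2\le1/4$, $0<t_-\le t_+<1$ and $Z\ge1$. There are $q\in(0,1)$ and $T_0,C,\varepsilon_1>0$ such that the following holds for every $T>T_0$.*

*Let $k,\dots,k+T$ be local and satisfy (10). Let $H$ be symmetric with largest eigenvalue $\Lambda>0$ and all other nonzero eigenvalues in $[t_-\Lambda,t_+\Lambda]$. Let $h_0$ lie in the range of $H$ and make an angle of tangent at most $Z$ with the top eigenspace. Put*

$$\beta_j=\alpha_{k+j}\Lambda,\qquad\Pi_j(t)=\prod_{i<j}(1-\beta_it),\qquad h_j=\Pi_j(H/\Lambda)h_0.$$

*If $\|H-H_{k+j}\|\le\varepsilon_1$ and $\|g_{k+j}-h_j\|\le\varepsilon_1\|g_{k+j}\|$ for $0\le j\le T$, then $\beta_j\ge1.49$ and, for $t\in[t_-,t_+]$,*

$$\left|\frac{\Pi_j(t)}{\Pi_j(1)}\right|\le3^j,\qquad\left|\frac{\Pi_T(t)}{\Pi_T(1)}\right|\le Cq^T\sqrt{\frac{E_k}{E_{k+T}}}. \tag{11}$$

**Proof.** Here $o(1)$ denotes a term that tends to zero with $\varepsilon$ and $\varepsilon_1$, uniformly in $j$ and $T$. Put $\varrho_j=h_j^THh_j/(\Lambda\|h_j\|^2)\le1$. By (6) and (9),

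$$3/2\le\omega_{k+j}=\beta_j\varrho_j(1+o(1)),\qquad\text{so}\qquad\beta_j\ge\beta_j\varrho_j\ge1.49.$$

Let $q=\max\{0.98,t_+,1-t_-\}$ and $\mu_j(t)=|1-\beta_jt|/(\beta_j-1)$. If $\beta_jt\ge1$, then $\mu_j(t)\le t$. Otherwise $\mu_j(t)$ decreases in both $\beta_j$ and $t$. Consequently,

$$\mu_j(t)\le3\ \text{ always},\qquad\mu_j(t)\le q\ \text{ if }t>0.35\text{ or }\beta_j\ge2. \tag{12}$$

This proves the first bound in (11), and the second for $t>0.35$. The remaining case takes three steps.

*Step 1: the Rayleigh quotient becomes large.* For an eigenvalue $t\Lambda$ with $0<t<1$, let $w_j(t)$ be the squared norm of the corresponding component of $h_j$, divided by that of the top component. Then $w_{j+1}(t)=\mu_j(t)^2w_j(t)$. Put

$$U_j=\sum_{t>0.35}w_j(t),\qquad V_j=\sum_{t\le0.35}w_j(t),\qquad W_j=\sum_t(1-t)w_j(t).$$

We have $1-\varrho_j=W_j/(1+U_j+V_j)$ and $0.65V_j\le W_j\le U_j+V_j$. By (12), $U_j\le q^{2j}Z^2\le0.01$ from some fixed index $T_1$ on.

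Let $j\ge T_1$. If $\beta_j\ge2$, then $W_{j+1}\le q^2W_j$. If $\beta_j<2$, then $1-\varrho_j\le d:=1-1.49/\beta_j\le0.255$. Thus $W_j\le d(1.01+W_j/0.65)$, which gives $W_j\le5d/3$. With $b=\beta_j-1$, and since $|1-\beta_jt|\le1$,

$$W_{j+1}\le\frac{W_j}{b^2}\le\frac53\cdot\frac{b-0.49}{1.49\,b^2}\le\frac53\cdot\frac1{1.49\cdot1.96}<\frac23.$$

In both cases $W_{j+1}\le\max\{q^2W_j,2/3\}$. Since $W_{T_1}\le9^{T_1}Z^2$, there is a fixed $T_0\ge T_1$ with $W_j\le2/3$ for $T_0\le j\le T$. For these $j$,

$$\varrho_j\ge\frac1{1+W_j}\ge\frac35,\qquad1+U_j+V_j\le3. \tag{13}$$

*Step 2: the step sizes become moderate.* Let $i=k+j$ with $T_0\le j<T$. We have $D_{i+1}\le D_i+a_i(1-\omega_i/2)$. Applying (6) at $i+1$ and at $i$ gives

$$a_{i+1}(\omega_{i+1}-2)\le2\eta D_{i+1}\le a_i\big(2\gamma_i+(1-\eta)(\omega_i-2)\big)\le3a_i\frac{(\omega_i-1)^2}{\omega_i}.$$

The last step uses $\omega(\frac12+(\omega-2)^+)\le3(\omega-1)^2$ for $\omega\ge3/2$. By (9), $\|g_{i+1}\|\ge(1-o(1))(\omega_i-1)\|g_i\|$. Hence

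$$\beta_{j+1}(\omega_{i+1}-2)\le(3+o(1))/\varrho_j\le5+o(1).$$

Since $\omega_{i+1}\ge(0.6-o(1))\beta_{j+1}$ by (13), we obtain $\beta_{j+1}\le5.5$.

*Step 3: the lower components decay.* For $t\le0.35$ and $j>T_0$ we now have $|1-\beta_jt|\le\max\{1-t_-,0.925\}\le q$. The earlier factors are bounded by (10), so $|\Pi_T(t)|\le Cq^T$. On the other hand, (10) and (13) give $|\Pi_T(1)|\ge\|h_T\|/(\sqrt3\|h_0\|)\ge c\sqrt{E_{k+T}/E_k}$. □

**Lemma 5.** *Under Assumptions 1–3, there is a constant integer $T$ such that the following holds under (M2), and under (M1) with $N\ge T$. Every index is local, $E_k\to0$, and with $\psi_k=\lambda(y_k)-\lambda_*$,*

$$\zeta_k\le C\big(2^{-k/T}+\sqrt{E_k}\big), \tag{14}$$

$$\psi_{k+1}\le(1-\nu\tau_k/2)\psi_k+C\tau_k\big(E_k+4^{-k/T}\big). \tag{15}$$

**Proof.** Suppose that $0,\dots,p$ are local. We prove (14) and (15) for $k\le p$, and then show that $p+1$ is local.

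In case (A), $\zeta_k=0$, and we take $T=1$. In case (B), compactness of $K$ provides uniform bounds $t_\pm$. Take the constants of Lemma 4 for $2Z$, and fix $T>\max\{T_0,1\}$ with $Cq^TT^{C_0}\le1/2$.

Let $\zeta_k\le2Z$, and put $H=H_k$ and $h_0=Hz_k$. The angle of $h_0$ with the top eigenspace is at most that of $z_k$. The step sizes are bounded, so induction on $j\le\min\{T,p-k\}$ gives

$$x_{k+j}-y_k=\Pi_j(H/\Lambda)z_k+O(E_k),\qquad g_{k+j}=h_j+O(E_k),$$

with constants depending on $T$. By (7), $y_{k+j}-y_k=O(E_k)$. Thus $H_{k+j}=H+O(E_k)$ and $v_{k+j}=\pm v_k+O(E_k)$. By (10), the approximation hypotheses of Lemma 4 hold for these $j$ if $f_0$ is small. The bounds $\beta_j\ge1.49$ and (12) concern single steps, so they hold in an incomplete block too.

The top component of $\Pi_j(H/\Lambda)z_k$ has norm at least $c\,0.49^j\sqrt{E_k}$. Therefore

$$\zeta_{k+j}\le\max_t\left|\frac{\Pi_j(t)}{\Pi_j(1)}\right|\zeta_k+C\sqrt{E_k}\le3^j\zeta_k+C\sqrt{E_k}. \tag{16}$$

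If $k+T\le p$, then (11), Lemma 2(iii) and the choice of $T$ give

$$\frac{\zeta_{k+T}}{\sqrt{E_{k+T}}}\le\frac12\,\frac{\zeta_k}{\sqrt{E_k}}+C.$$

By induction, $\zeta_{iT}\le2^{-i}Z+2C\sqrt{E_{iT}}\le2Z$ for $iT\le p$. With (10) and (16), this proves (14).

Since $u_k=\pm v_k+O(\zeta_k)$, Equation (7) and Taylor's theorem for $\lambda\circ\pi$ give

$$\psi_{k+1}\le\psi_k-\tau_k\|\nabla\lambda(y_k)\|^2+C\tau_k\|\nabla\lambda(y_k)\|(\zeta_k+\sqrt{E_k})+C\tau_k^2.$$

Young's inequality, $\tau_k\le CE_k$, Assumption 2 and (14) now yield (15).

By (15), $\psi_{k+1}\le\max\{\psi_k,Cf_0\}+Cf_04^{-k/T}$. Hence $\psi_{p+1}\le\psi_0+Cf_0\le\bar\lambda-\lambda_*$, so $y_{p+1}\in K$. Also $\|z_{p+1}\|\le C\sqrt{f_0}\le\bar r$. Finally, $z_{p+1}\ne0$ by hypothesis in case (A) and by Lemma 2(i) in case (B). Thus $p+1$ is local.

By Lemma 2(ii), $E_i\le\chi E_k$ whenever $i-m(i)>k$. Hence $E_k\to0$. □

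For the sharpness results we need the size of the oscillation. Put $r_k=\sqrt{f_k}$ and $e_k=\sqrt{E_k}$.

**Lemma 6.** *In the setting of Lemma 5, case (B),*

$$r_{k+1}=e_k\big(F_{\gamma_k}(r_k/e_k)+O(\zeta_k+e_k)\big),\qquad F_\gamma(w)=\sqrt{\eta+((1-\gamma)^2-\eta)w^2}-\gamma w. \tag{17}$$

*Each $F_\gamma$ maps $[0,1]$ into $(0,1]$ with Lipschitz constant $\kappa=\max\{5/6,1-2c_1\}<1$. The fixed point of $F_{c_2}$ is $\sqrt\sigma$.*

**Proof.** Put $\beta=\alpha_k\lambda(y_k)>1$. Up to errors $O((\zeta_k+e_k)e_k)$, the vector $z_k$ is a multiple of $v_k$, $z_k+s_k=(1-\beta)z_k$, and $r_{k+1}=(\beta-1)r_k$. Hence, up to errors $O((\zeta_k+e_k)e_k^2)$, we have $a_k=2\beta r_k^2=2r_k(r_k+r_{k+1})$, and (5) becomes

$$(r_{k+1}+\gamma_kr_k)^2=\eta e_k^2+((1-\gamma_k)^2-\eta)r_k^2.$$

The right side is at least $ce_k^2$, so taking square roots gives (17). The derivative $F_\gamma'$ is monotone on $[0,1]$. Its endpoint values $-\gamma$ and $1-2\gamma-\eta/(1-\gamma)$ lie in $[-5/6,1-2c_1]$. The range and the fixed point follow by substitution. □

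**Theorem 1 (Fixed Memory).** *Let Assumptions 1–3 hold, and use (M1) with $N\ge T$. For every admissible choice of steps, $x_k$ converges R-linearly to a point $x_\infty\in K$, and*

$$\lambda(x_\infty)-\lambda_*\le C\left(\frac1N+\exp(-cNf_0)\right). \tag{18}$$

**Proof.** We have $E_{k+N+1}\le\chi E_k$ and $\|s_k\|\le C\sqrt{E_k}$. This gives R-linear convergence to a point of $K$.

Put $S_k=\sum_{i\ge k}\tau_i$, so that $S_k\le CNE_k$. For $k<i\le k+N$, the window of $i$ contains $k$ and $k+1$. Applying Lemma 1 twice gives $\tau_i+\tau_{i+1}\ge cE_i$ and $E_i\ge cE_k$. Hence

$$S_k\asymp NE_k. \tag{19}$$

Iterating (15) gives

$$\lambda(x_\infty)-\lambda_*\le\psi_0\exp(-\nu S_0/2)+C\sum_k\tau_k(E_k+4^{-k/T})\exp(-\nu S_{k+1}/2).$$

Since $S_k-S_{k+1}=\tau_k\le1$, it follows from (19) that

$$\sum_k\tau_kE_k\exp(-\nu S_{k+1}/2)\le\frac CN\int_0^\infty(s+1)\exp(-\nu(s-1)/2)\,ds\le\frac CN.$$

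Since $S_{k+1}\ge S_0-C(k+1)f_0$, the rest of the sum is at most

$$\exp(-\nu S_0/2)\sum_k4^{-k/T}\exp(C(k+1)f_0)\le C\exp(-\nu S_0/2)$$

for small $f_0$. Now use $S_0\ge cNf_0$. □

**Remark 4.** The reference value in the lower inequality of (2) is essential. If it is replaced by $f_k$, or that inequality is dropped, then monotone Goldstein steps are admissible for every $N$. They satisfy $\sum a_k\le f_0/c_1$. Lemma 1 with $N=0$ then shows that $y_k$ stays within $Cf_0$ of $y_0$.

**Theorem 2 (Memory Threshold).** *Let Assumptions 1–3 hold, and use (M2).*

*(i) If $\theta\ge\theta_*$, then $z_k\to0$ and $\lambda(y_k)\to\lambda_*$ for every admissible choice of steps. If $\lambda$ has a unique minimizer in $K$, then $x_k$ converges to it.*

*(ii) If $\theta<\theta_*$ and (B) holds, then the run of $c_2$-steps converges to a point within $Cf_0$ of $y_0$. For fixed $y_0$ with $\lambda(y_0)>\lambda_*$ and small $f_0$, this point does not minimize $\lambda$.*

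**Proof.** (i) By (15), $\psi_{k+1}\le(1-\nu\tau_k/2)\psi_k+o(\tau_k)$. By Lemma 3, $\sum\tau_k=\infty$. Hence $\psi_k\to0$. Also $z_k\to0$, because $E_k\to0$.

(ii) Put $\Delta_k=|r_{k+1}-\sqrt\sigma\,e_k|\le e_k$. By (14) and Lemma 6,

$$\Delta_k\le\kappa\Delta_{k-1}+\sqrt\sigma(e_{k-1}-e_k)+b_ke_k,\qquad b_k=C(2^{-k/T}+\sqrt{f_0}).$$

For $k>p$, it follows that $\Delta_k\le\kappa^{k-p}e_p+\sqrt\sigma(e_p-e_k)+b_pe_p/(1-\kappa)$. Thus

$$r_{k+1}\le\left(\sqrt\sigma+\kappa^{k-p}+\frac{b_p}{1-\kappa}\right)e_p.$$

Choose $\sigma'\in(\sigma,1-\theta)$. For small $f_0$, there is a constant $J$ such that $f_k\le\sigma'E_p$ whenever $p\ge J$ and $k\ge p+J$. Define $p_0=J$ and $p_{i+1}=\lceil(p_i+J)/(1-\theta)\rceil$. Then $E_{p_{i+1}}\le\sigma'E_{p_i}$ and $p_i\le C(1-\theta)^{-i}$. Therefore

$$\sum_kE_k\le Jf_0+\sum_ip_{i+1}(\sigma')^if_0\le Cf_0.$$

By (7), $\sum\|y_{k+1}-y_k\|\le Cf_0$, and $z_k\to0$. □

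The next theorem needs neither Assumption 2 nor Assumption 3, but it assumes convergence.

**Theorem 3 (Stationarity without an Eigenvalue Gap).** *Let Assumption 1 hold, and use (M2) with $\theta\ge\theta_*$. Suppose that an infinite run, from any starting point, converges to $x^*\in\mathcal M$. Then*

$$\max_{v\in\mathcal V,\ \|v\|=1}\nabla^3f(x^*)[\xi,v,v]\ge0\qquad\text{for all }\xi\in T_{x^*}\mathcal M, \tag{20}$$

*where $\mathcal V$ is the normal space at $x^*$.*

*Suppose also that $c_2\le1/4$, and that the projection of $g_k/\|g_k\|$ onto the top eigenspace of $\nabla^2f(x^*)$ does not tend to zero. Then (20) holds with $\mathcal V$ equal to that eigenspace. That is, every directional derivative of $\lambda$ along $\mathcal M$ at $x^*$ is nonnegative.*

**Proof.** Let $K$ be a compact neighborhood of $x^*$ in $\mathcal M$. Since $k-m(k)\to\infty$, we have $E_k\to0$, and all large indices are local.

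It suffices to show that $\operatorname{dist}(u_k,\mathcal V)\to0$. Indeed, if (20) then failed for some $\xi$, Equation (7) would give $\xi^T(y_{k+1}-y_k)\ge c\tau_k$ for large $k$. By Lemma 3, $y_k$ could not converge. For the normal space, the required property is immediate.

For the second claim, put $H=\nabla^2f(x^*)$, and let $\zeta_k'$ be the tangent of the angle between $g_k$ and the top eigenspace $\mathcal V$. For some $Z\ge1$ we have $\zeta_k'\le Z$ infinitely often. By (10),

$$g_{k+1}=(I-\alpha_kH)g_k+o(\|g_k\|),\qquad\|g_{k+1}\|\asymp\|g_k\|.$$

The projection $h_0$ of $g_k$ onto the range of $H$ equals $g_k+o(\|g_k\|)$. Hence, for fixed $T$, Lemma 4 applies to every large $k$ with $\zeta_k'\le Z$. By Lemma 2(iii), we can fix $T$ so that the second bound in (11) is at most $1/2$. For such $k$,

$$\zeta_{k+T}'\le\tfrac12\zeta_k'+o(1),\qquad\zeta_{k+j}'\le3^j\zeta_k'+o(1)\quad(j\le T).$$

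Induction over blocks gives $\zeta_k'\to0$. Now $g_k=Hz_k+o(\|z_k\|)$, and $u_k$ approaches the range of $H$. Hence $\operatorname{dist}(u_k,\mathcal V)\to0$. □

## 4. Worst-Case Examples

We test the limits of Theorem 1 on two explicit polynomials. In the first, the line search uses its freedom to make the oscillation lopsided, which biases the limit.

**Theorem 4 (The Order $1/N$ Is Attained).** *Let $c_1<c_2\le1/4$ and*

$$f(y,z)=\tfrac12z^2\big(1+(y-z)^2\big),$$

*so that $\mathcal M=\{z=0\}$ and $\lambda=1+y^2$. Start at $(0,z_0)$ with small $z_0>0$, and use (M1). Take the $c_2$-step for even $k$ and the $c_1$-step for odd $k$. Then $\lambda(x_\infty)-\lambda_*\ge c/N$ for all large $N$.*

**Proof.** Assumptions 1–3 hold in case (B), with $\zeta_k=0$. By Lemma 6, there is a 2-periodic sequence $w_k\in(0,1]$ with $w_1=F_{c_2}(w_0)$ and $w_0=F_{c_1}(w_1)$. Removing the square roots and subtracting the two equations gives

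$$(2-\eta-2c_2)w_0=(2-\eta-2c_1)w_1,\qquad\text{so}\qquad w_0>w_1.$$

By (17), $\Delta_k=|r_k-w_ke_k|$ satisfies $\Delta_{k+1}\le\kappa\Delta_k+(e_k-e_{k+1})+C_1e_k^2$. Put $\Delta_k'=(\Delta_k-C_1e_k^2/(1-\kappa))^+$. Then $\Delta_{k+1}'\le\kappa\Delta_k'+C(e_k-e_{k+1})$. Hence

$$r_k=w_ke_k+O(e_k^2+\Delta_k'),\qquad\sum_k\Delta_k'\le C. \tag{21}$$

The first coordinate satisfies $y_{k+1}=(1-2\tau_k)y_k+\alpha_kz_k^3$. Thus

$$y_\infty=\sum_k\Gamma_{k+1}\alpha_kz_k^3,\qquad\Gamma_k=\prod_{i\ge k}(1-2\tau_i).$$

The signs of $z_k$ alternate, and $\alpha_k\lambda(y_k)|z_k|=|z_k|+|z_{k+1}|+O(e_k^2)$. Also $|z_j|=\sqrt{2/\lambda(y_k)}\,r_j+O(e_k^2)$ for $j=k,k+1,k+2$. For even $k$, the terms $k$ and $k+1$ of the sum therefore add up to

$$\Gamma_k\left[2^{3/2}\lambda(y_k)^{-5/2}\big(r_k^2(r_k+r_{k+1})-r_{k+1}^2(r_{k+1}+r_{k+2})\big)+O(e_k^4)\right].$$

Use (21) and $(w_0+w_1)(w_0^2-w_1^2)>0$. For small $z_0$, this expression is at least $\Gamma_k(ce_k^3-CE_kb_k)$, where

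$$b_k=\Delta_k'+\Delta_{k+1}'+\Delta_{k+2}'+e_k-e_{k+2},\qquad\sum_kb_k\le C.$$

By (19), $\exp(-CNE_k)\le\Gamma_k\le\exp(-cNE_k)$. In particular $\Gamma_kE_k\le C/N$, and so

$$y_\infty\ge c\sum_{k\text{ even}}\Gamma_ke_k^3-C/N.$$

Let $N>1/f_0$, and let $p$ be the first index with $E_p\le1/N$. By (10), $c/N\le f_p\le E_k\le1/N$ for $p\le k\le p+N$. On this range $\Gamma_k\ge c$. Hence $y_\infty\ge cN^{-1/2}-C/N$, while $\lambda(x_\infty)-\lambda_*=y_\infty^2$. □

The second example shows that some restriction on $c_2$ is necessary in higher codimension.

**Example 1.** Let $c_1<1/2<c_2$, $\eta<1$, and

$$f(y,z,w)=\tfrac12(9+y^2)z^2+\tfrac12\big(1+(y-1)^2\big)w^2.$$

For $|y|\le3$ the sharpness is $9+y^2$, and Assumptions 1 and 2 hold. Use (M1) and start at $(0,z_0,w_0)$, with $|z_0|$ and $|w_0/z_0|$ small and nonzero. The step $\alpha_0=1/9$ has $\gamma_0$ close to $1/2$, so it is admissible. It sets $z=0$ permanently.

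Continue with $c_1$-steps. They have $\omega_k\ge2(1-c_1)>1$, so by (9) the run does not stop. From index $1$ on, with $E_1=f_0$, the proof of Theorem 1(A) applies in the $(y,w)$-plane to the eigenvalue $1+(y-1)^2$. Hence $y_\infty\to1$ as $N\to\infty$. The run starts above the flattest minimizer, where $\lambda=9$, and ends where $\lambda$ is close to $10$.

## 5. Conclusions

We have described what the reference value in the lower Goldstein inequality does to the gradient method near a manifold of minimizers.

(1) Under Assumptions 1–3, large fixed memory $N$ gives a limit whose sharpness is within $O(1/N)$ of the minimum, for all admissible steps. This order cannot be improved.

(2) Under the same assumptions, memory $\lfloor\theta k\rfloor$ gives exact selection if $\theta\ge4c_2/(\eta+4c_2)$. For $c_2\le1/4$, no smaller $\theta$ guarantees it.

(3) With such memory, the limit of any infinite run converging to a point of the manifold satisfies the stationarity condition of Theorem 3, even if the top eigenvalue is multiple.

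In higher codimension, the range $1/4<c_2\le1/2$ between Theorem 1 and Example 1 remains open. It is also open which minimizers are selected along quasi-Newton directions.

## References

1. Goldstein, A.A. On steepest descent. *SIAM J. Control* **1965**, *3*, 147–151.
2. Grippo, L.; Lampariello, F.; Lucidi, S. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* **1986**, *23*, 707–716.
3. Sun, W.; Han, J.; Sun, J. Global convergence of nonmonotone descent methods for unconstrained optimization problems. *J. Comput. Appl. Math.* **2002**, *146*, 89–98.
4. Qu, Q.; Ding, X.; Wang, X. A filter and nonmonotone adaptive trust region line search method for unconstrained optimization. *Symmetry* **2020**, *12*, 656.
5. Ahookhosh, M.; Amini, K.; Peyghami, M.R. A nonmonotone trust-region line search method for large-scale unconstrained optimization. *Appl. Math. Model.* **2012**, *36*, 478–487.
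6. Arora, S.; Li, Z.; Panigrahi, A. Understanding gradient descent on edge of stability in deep learning. *arXiv* **2022**, arXiv:2205.09745.
7. Damian, A.; Nichani, E.; Lee, J.D. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *arXiv* **2022**, arXiv:2209.15594.
8. MacDonald, L.E.; Min, H.; Palma, L.; Tarmoun, S.; Xu, Z.; Vidal, R. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. *arXiv* **2025**, arXiv:2510.17506.
9. MacDonald, L.E.; Vidal, R. Dynamics of gradient descent with large step size near a manifold of flat minima. *arXiv* **2026**, arXiv:2607.08380.
10. Josz, C. Implicit regularization of normalized gradient descent. *arXiv* **2026**, arXiv:2602.08177.
11. Caporali, F.; Altschuler, J.M.; Hanin, B. A new algorithmic approach for finding flat minima: Critically damped Polyak stepsizes. *arXiv* **2026**, arXiv:2611.26475.
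12. Galli, L.; Fox, C.; Bartolomaeus, W.; Schmidt, M.; Rauhut, H. Flatland: The adventures of gradient descent with large step sizes. *arXiv* **2026**, arXiv:2606.06722.
13. Akaike, H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Stat. Math.* **1959**, *11*, 1–16.
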